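# A Short Proof of the Estimation Error Bound for Learning from Keywords and Unlabeled Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the estimation error bound of Charoenphakdee et al. (2019b) for maximizing the area under the receiver operating characteristic curve (AUC) from pseudo-labeled documents. Its original proof passes through a two-sided uniform deviation bound and imports a symmetrization theorem for bipartite ranking. We give a short proof that needs neither. The key is an exact identity: the gap between the expected and empirical risks is twice a partial average of the Rademacher sum. No ghost sample is introduced, and the only outside tool is one application of McDiarmid's inequality. Under the original assumptions, the argument keeps the confidence term and lowers the coefficient of the complexity term from 4 to 2. Finally, we show that 2 is the best possible coefficient.

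## 1 Introduction

A text classifier sometimes has to be built from a few keywords and a collection of unlabeled documents (Jin et al., 2017). The keywords can be used to split the collection into pseudo-positive and pseudo-negative sets, but each set then contains documents of both classes. Charoenphakdee et al. (2019b) proposed to train a ranking function on these two sets with a symmetric loss. Their main result, Theorem 5 of their paper, bounds the clean estimation error of this method in terms of a Rademacher complexity and the quality of the split.

Part of that result is algebraic. The corrupted AUC risk is an affine function of the clean one, as Menon et al. (2015) showed for the zero-one loss and Charoenphakdee et al. (2019a) for all symmetric losses. The harder part is probabilistic, because the empirical AUC risk averages over pairs that share documents and are therefore dependent.

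For this part, the original proof quotes the symmetrization result of Usunier et al. (2005). Related results were developed by Dhanjal et al. (2015) for collaborative filtering and by Yang et al. (2021) for multiclass AUC. To our knowledge, the existing symmetrization arguments all compare the data with an independent copy, called a *ghost sample*. Sakai et al. (2018) and Xie et al. (2023) also gave guarantees for weakly supervised AUC optimization. These concern particular norm-bounded models and do not give the bound studied here.

Our aim is a complete proof that avoids this machinery. We observe that the Rademacher signs already divide the sample into two independent parts. Pairs within one part have positive weight, pairs within the other have negative weight, and mixed pairs have weight zero. Integrating out the first part produces the expected risk, and then averaging over the signs produces the empirical risk.

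Two devices behind the argument are borrowed. Selecting a random subset of the variables and averaging out the rest is familiar from proofs of decoupling inequalities (de la Peña and Giné, 1999; Vershynin, 2011). Comparing the empirical minimizer with a fixed function, so that only a one-sided supremum is needed, is standard in learning theory (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Our contribution is the identity in Lemma 3 and the proof built on it. We know of no earlier statement of this identity, although its one-sample analogue may well be folklore.

## 2 Preliminaries

This section fixes the notation and states the one result that we use without proof.

### 2.1 Notation

Write $P$ and $N$ for the distributions of positive and negative documents on an input space $\mathcal X$, and $\mathcal G$ for a class of scoring functions $g:\mathcal X\to\mathbb R$. The loss $\ell:\mathbb R\to[0,K]$ is *symmetric*, meaning that
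$$\ell(z)+\ell(-z)=K\quad\text{for all } z\in\mathbb R .$$
The zero-one loss $(1-\operatorname{sign} z)/2$ and the sigmoid loss $1/(1+e^z)$ both qualify, with $K=1$. As usual, the functions and suprema that appear are assumed to be measurable.

### 2.2 AUC Risk

The loss of $g$ on an ordered pair is $Q_g(x,x')=\ell(g(x)-g(x'))$, and the clean AUC risk is
$$R(g)=\iint Q_g(x,x')\,dP(x)\,dN(x').$$

### 2.3 McDiarmid's Inequality

**Theorem 1 (McDiarmid, 1989).** *Let $Z$ be a real function of finitely many independent random variables, and suppose that changing the $k$-th variable alone changes $Z$ by at most $c_k$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$Z\le \mathbb E Z+\sqrt{\tfrac12\Big(\sum\nolimits_k c_k^2\Big)\log\tfrac1\delta}.$$

## 3 Problem Formulation

We adopt the model of Charoenphakdee et al. (2019b), writing $n$ and $m$ for their $n_{\mathrm{CP}}$ and $n_{\mathrm{CN}}$. Fix $0\le\theta'<\theta\le1$. The pseudo-labeled sample $S$ consists of $n+m$ independent documents
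$$x_1,\dots,x_n\sim\mu:=\theta P+(1-\theta)N,\qquad x'_1,\dots,x'_m\sim\mu':=\theta'P+(1-\theta')N .$$
The corrupted risk and its empirical version are
$$R_{\mathrm C}(g)=\iint Q_g(x,x')\,d\mu(x)\,d\mu'(x'),\qquad \widehat R_{\mathrm C}(g)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m Q_g(x_i,x'_j).$$
Their difference
$$\Delta(g)=R_{\mathrm C}(g)-\widehat R_{\mathrm C}(g)$$
has mean zero for each fixed $g$. Take any minimizer $\hat g$ of $\widehat R_{\mathrm C}$ over $\mathcal G$, and fix a minimizer $g^*$ of $R$ over $\mathcal G$. The quantity to be bounded is the estimation error $R(\hat g)-R(g^*)$.

To measure the size of $\mathcal G$, attach a sign $\sigma_i$ to each $x_i$ and a sign $\upsilon_j$ to each $x'_j$. The signs are uniform on $\{-1,+1\}$ and independent of each other and of $S$. The Rademacher sum and the bipartite Rademacher complexity are
$$W(g)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m(\sigma_i+\upsilon_j)\,Q_g(x_i,x'_j),\qquad \mathfrak R=\mathbb E_S\,\mathbb E_{\sigma,\upsilon}\sup_{g\in\mathcal G}W(g).$$
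This is exactly the quantity $\mathfrak R^{\mathrm{Corr}}_{n_{\mathrm{CP}},n_{\mathrm{CN}}}(\mathcal Q^{\ell_{\mathrm{sym}}}_{\mathcal G})$ of the original paper, after cancelling the factors $2$ and $\frac12$ in its definition. It is nonnegative because $W(g^*)$ has mean zero.

## 4 Proposed Approach

This section presents the two identities on which the proof rests. The first links the clean risk to the corrupted risk, and the second links the corrupted risk to the sample. Appendix A contains the proofs.

### 4.1 Clean and Corrupted AUC Risks

Corruption shrinks the risk toward $K/2$. This fact is known, and we reprove it to keep the argument self-contained.

**Lemma 2 (Charoenphakdee et al., 2019a).** *For every $g\in\mathcal G$,*
$$R_{\mathrm C}(g)-\tfrac K2=(\theta-\theta')\big(R(g)-\tfrac K2\big).$$

### 4.2 Symmetrization without a Ghost Sample

For a given choice of signs, let $\mathbb E_+$ denote integration over the documents whose sign is $+1$, with the other documents held fixed. Since this operation depends on the signs, it is always carried out before $\mathbb E_{\sigma,\upsilon}$.

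**Lemma 3 (Averaging identity).** *For every sample $S$ and every $g\in\mathcal G$,*
$$\Delta(g)=2\,\mathbb E_{\sigma,\upsilon}\,\mathbb E_+W(g).\tag{1}$$
*Consequently, $\mathbb E_S\sup_{g\in\mathcal G}\Delta(g)\le2\mathfrak R$.*

For comparison, the ghost-sample route to this inequality first duplicates both samples. It then exchanges each document with its copy according to its sign and checks that the joint law is preserved. Next, it expands the result over the four pairings of originals and copies, splits the supremum into four, and identifies each piece after a change of signs. Eq. (1) replaces all of these steps. It concerns one function at a time, so the supremum is taken only once, at the end.

## 5 Theoretical Analysis

We now state the bound. It follows from Lemmas 2 and 3 by applying Theorem 1 to the single random variable $\sup_{g}\Delta(g)-\Delta(g^*)$.

**Theorem 4 (Estimation error bound).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,*
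$$R(\hat g)-R(g^*)\le\frac1{\theta-\theta'}\left[K\sqrt{\frac{2(n+m)\log\frac1\delta}{nm}}+2\mathfrak R\right].\tag{2}$$

Theorem 5 of Charoenphakdee et al. (2019b) is Ineq. (2) with $4\mathfrak R$ in place of $2\mathfrak R$. Since $\mathfrak R\ge0$, Theorem 4 implies it at full strength. The dependence on pseudo-labeling is unchanged: the wider the gap $\theta-\theta'$, the smaller the factor in front of the bound.

## 6 Examples

This section gives two examples, neither of which is needed for the proof. Both use the zero-one loss, $\theta=1$, $\theta'=0$, and a negative distribution $N$ concentrated at the point $0$.

### 6.1 Optimality of the Coefficient

Let $m=n$, and let $P$ be uniform on $\{1,\dots,n^2\}$. Let $\mathcal G$ consist of all functions with $g(0)=0$ and values $\pm1$ elsewhere, so that $R(g^*)=0$. The function $\hat g$ that equals $+1$ exactly at the observed positive documents has empirical risk zero. Yet $R(\hat g)\ge1-1/n$ for every sample.

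On the other hand, $0\le Q_g\le1$ gives
$$\mathfrak R\le\mathbb E\max(\sigma_1+\upsilon_1,0)=\tfrac12 .$$
If Ineq. (2) held with $c\,\mathfrak R$ in place of $2\mathfrak R$ for some constant $c\ge0$, we would have
$$1-\frac1n\le2\sqrt{\frac{\log(1/\delta)}n}+\frac c2 .$$
Letting $n\to\infty$ forces $c\ge2$.

### 6.2 One-sided and Two-sided Deviations

The original proof relies on its Lemma 4, which asserts that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_{g\in\mathcal G}|\Delta(g)|\le K\sqrt{\frac{(n+m)\log\frac1\delta}{2nm}}+2\mathfrak R .$$
This statement needs a small correction. Let $P$ be uniform on $\{-1,1\}$, let $\mathcal G$ contain only $g(x)=x$, and let $n$ be odd. Then $\mathfrak R=0$ and $R_{\mathrm C}(g)=\frac12$, while $\widehat R_{\mathrm C}(g)$ is a multiple of $1/n$. Hence the left side is always at least $1/(2n)$, whereas the right side tends to zero as $\delta\to1$.

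A union bound over the two tails repairs the lemma, at the price of replacing $\log\frac1\delta$ by $\log\frac2\delta$. Our proof uses no absolute deviation, so it obtains the theorem with the $\log\frac1\delta$ originally stated.

## 7 Conclusion

We gave a short proof of the estimation error bound for AUC maximization from pseudo-labeled documents. An exact averaging identity takes the place of bipartite symmetrization, and one concentration step finishes the argument. The resulting bound has half the original complexity term, and its coefficient is optimal.

## A Proof of the Estimation Error Bound

This appendix contains the entire argument.

### A.1 Proof of Lemma 2

Put $B(\alpha,\beta)=\iint\big(Q_g(x,x')-\frac K2\big)\,d\alpha(x)\,d\beta(x')$. Since $\ell$ is symmetric, the integrand changes sign when $x$ and $x'$ are exchanged. Thus $B(N,P)=-B(P,N)$ and $B(P,P)=B(N,N)=0$. By bilinearity,
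$$B(\mu,\mu')=\big[\theta(1-\theta')-(1-\theta)\theta'\big]B(P,N)=(\theta-\theta')B(P,N).\qquad\square$$

### A.2 Proof of Lemma 3

Consider one term of $W(g)$. If both signs are $+1$, then $\mathbb E_+$ integrates out both documents. If both are $-1$, it integrates out neither. If they differ, the term vanishes. Therefore
$$\mathbb E_+\big[(\sigma_i+\upsilon_j)\,Q_g(x_i,x'_j)\big]=\begin{cases}2R_{\mathrm C}(g)&\text{if }\sigma_i=\upsilon_j=+1,\\ -2Q_g(x_i,x'_j)&\text{if }\sigma_i=\upsilon_j=-1,\\ 0&\text{otherwise.}\end{cases}$$
The first two cases each have probability $\frac14$, so the mean over the signs is $\frac12\big[R_{\mathrm C}(g)-Q_g(x_i,x'_j)\big]$. Averaging over $i$ and $j$ gives Eq. (1).

A supremum of averages is at most the average of the suprema, so Eq. (1) yields
$$\mathbb E_S\sup_g\Delta(g)\le2\,\mathbb E_{\sigma,\upsilon}\,\mathbb E_S\,\mathbb E_+\sup_gW(g)=2\mathfrak R .$$
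The last equality holds because $\mathbb E_S\,\mathbb E_+=\mathbb E_S$ for each fixed choice of signs, by Fubini's theorem. $\square$

### A.3 Proof of Theorem 4

Let $Z=\sup_g\Delta(g)-\Delta(g^*)$. Lemma 2 and $\widehat R_{\mathrm C}(\hat g)\le\widehat R_{\mathrm C}(g^*)$ give
$$(\theta-\theta')\big[R(\hat g)-R(g^*)\big]=R_{\mathrm C}(\hat g)-R_{\mathrm C}(g^*)\le\Delta(\hat g)-\Delta(g^*)\le Z.\tag{3}$$
Since $\Delta(g^*)$ has mean zero, Lemma 3 gives $\mathbb EZ\le2\mathfrak R$.

Changing one $x_i$ moves every $\Delta(g)$ by at most $K/n$, and hence moves $Z$ by at most $2K/n$. Likewise, changing one $x'_j$ moves $Z$ by at most $2K/m$. Theorem 1 therefore applies with $\sum_kc_k^2=4K^2(n+m)/(nm)$, and with probability at least $1-\delta$,
$$Z\le2\mathfrak R+K\sqrt{\frac{2(n+m)\log\frac1\delta}{nm}} .$$
Substituting into Ineq. (3) and dividing by $\theta-\theta'>0$ proves Ineq. (2). $\square$
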